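# The Sim-to-Real Gap of a Loss-Optimal World Model Is Bounded by the Slope of Its Scaling Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** World models can replace expensive execution in the training of research agents, even though they predict execution imperfectly. Standard guarantees charge a model for all of its prediction error. We prove a simulation lemma that charges only for the log-loss that more compute would remove. The environment is arbitrary and episodes have $H$ turns. The structural assumption is that the model class is closed under a rollout-based lookahead.

Suppose that multiplying a sampling model's expected compute by $1+k$ would remove at most $\Delta$ nats of loss on an agent's real episodes. Then every bounded statistic that is about as cheap as the agent has sim-to-real gap $O(\sqrt\Delta+H\Delta/k)$. If the class is also closed under mixtures, the gap of a loss-optimal model is at most $12H$ times the loss removed by the last doubling of compute, however much loss remains. For models that must output explicit probabilities over a constant-size alphabet, the bound becomes $O(\sqrt\Delta+H\sqrt{\Delta/k})$. For $k\ge1$, both bounds are tight up to constants in a black-box model. Under coverage or gradient domination, they yield guarantees for multi-turn RL with no approximation-error term.

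## 1 Introduction

An automatic research agent writes a program, runs it, reads the outcome, and tries again. Running the programs dominates the cost of training such an agent. Yang et al. [1] replace most executions with the predictions of a world model built on the agent's own backbone, and report a speedup of three to four times.

It is not clear why this should work. A language model cannot carry out a training run in a few forward passes, so its error on individual experiments can stay large. The analysis in [1] has an error floor set by the largest reward bias, and removes it by assuming that the bias is a monotone distortion of the true score. It also takes the law of the trajectory to be unaffected by the world model, although the implemented model writes feedback that the agent reads. Simulation lemmas do cover feedback, but they become vacuous when outcomes are hard to predict. We therefore ask:

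> **(i)** *When can an inaccurate, compute-limited world model stand in for real execution?*
>
> **(ii)** *Can this be read off its prediction loss, and how sharply?*

For question **(i)**, the relevant quantity is the loss that additional compute would remove. Suppose that the agent's score, or its policy gradient, differs between simulation and reality. We turn that difference into a better predictor, which occasionally rolls an episode forward before it answers. A model that is hard to improve must therefore get the score and the gradient nearly right.

For question **(ii)**, let $\ell^\star(c)$ be the best log-loss at expected compute $c$, in a class of samplers closed under lookahead and mixtures. A model attaining this loss satisfies

$$
\text{sim-to-real gap}\ \le\ 6H\cdot\Big(-\frac{d\ell^\star}{d\log c}\Big).
$$

The height of the scaling curve does not appear, and the dependence on its slope is linear.

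We make the following contributions.

- We prove the simulation lemma and its slope form. We also show that any sampler at KL divergence $D$ from reality can be repaired, at three times its cost, to have gap at most $8HD$ (Section 4.2).
- We derive the corresponding bound for models with explicit probabilities, and prove matching black-box lower bounds for both kinds of model (Section 4.3).
- We obtain guarantees for RL in a frozen world model under coverage, and for GRPO in refreshed world models under gradient domination (Section 4.4).

## 2 Related Work

**Simulation lemmas.** The classical lemma bounds the value gap by the accumulated transition error [2], and agnostic system identification pays for the error of the best model in the class [3]. Log-loss analyses remove the explicit horizon dependence and give variance-sensitive bounds [4, 5]. Recent results for machine learning agents [6] and for learning with simulators [7] also charge for the total variation or KL error of the simulator. Value-aware learning [8] fits values directly by changing the training objective. We keep the log-loss and replace the KL divergence by a quantity that is never larger and can be far smaller.

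**Loss minimization and indistinguishability.** The principle that a successful test can improve a predictor underlies the regularity lemma [9] and outcome indistinguishability [10]. Błasiok et al. [11] deduce that loss-optimal networks are multicalibrated at all but a few sizes, and Dwork and Tankala [12] give related simulators. Those results concern a single prediction.

The closest sequential result is due to Alvarez-Melis, Garg and Kalai [13], who convert a next-token distinguisher into a log-loss improvement. Combined with a hybrid argument, it gives a gap of $O(\sqrt{H\Delta})$ at overhead $k\asymp H$ for binary tokens. This is one point on the curve of our Theorem 5. Cao and Vempala [14] treat distinguishers on bounded windows of text. In cryptography, related ideas appear in KL-hardness of sampling [15, 16], interactive leakage simulation [17], and black-box lower bounds for simulators [18]. To our knowledge, the sharp dependence on extra compute, the linear slope bound, and the separation between samplers and explicit models are new.

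## 3 Method

### 3.1 Preliminaries

An episode has $H$ turns over finite alphabets. At turn $h$, the agent $\pi$ chooses an action $a_h$ and receives an observation $o_h\in\mathcal O$. Write $\tau_h=(a_1,o_1,\dots,a_h,o_h)$, $u_h=(\tau_{h-1},a_h)$ and $\tau=\tau_H$. The task is drawn from a fixed distribution and counted as part of $a_1$.

The real environment is an arbitrary kernel $P(o\mid u)$, and a world model implements another kernel $Q(o\mid u)$. They induce transcript laws $P^\pi$ and $Q^\pi$. The score $r(\tau)\in[0,1]$ is a function of the transcript. It may be read from the last observation, so predicted rewards are included. Let $J(\pi)=\mathbb E_{P^\pi}r$.

A *test* is a function $f(\tau)\in[0,1]$ from a family closed under $f\mapsto1-f$. Examples are the score and a rescaled directional policy gradient. Define

$$
\operatorname{gap}(Q,f)=\big|\mathbb E_{P^\pi}f-\mathbb E_{Q^\pi}f\big|,
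\qquad
\ell(Q)=\mathbb E_{P^\pi}\sum_{h=1}^H-\log Q(o_h\mid u_h).
$$

We choose the unit of compute so that an agent turn costs at most $1$ and a test costs at most $H$. Coin flips and bookkeeping are free. A model *has cost* $c\ge1$ if its expected cost per turn is at most $c$ on every history. The cost of real execution plays no role.

There are two kinds of model.

- A **sampler** returns an observation using private randomness, such as a hidden chain of thought. Then $Q(\cdot\mid u)$ is the law of its output.
- An **explicit model** returns a probability vector. If it uses randomness, the log-loss of the returned vector is averaged over that randomness.

### 3.2 Lookahead

Fix a sampler $Q$, a test $f$ and $\lambda\in(0,1]$. On history $u$, the *lookahead* $Q^{\lambda f}$ repeats the following trial until it accepts.

1. Draw $o\sim Q(\cdot\mid u)$ and a uniform $U\in[0,1]$.
2. If $U\le e^{-\lambda}$, accept $o$.
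3. Otherwise, complete the episode from $(u,o)$ using $\pi$ and $Q$. Accept $o$ if $U\le e^{\lambda(f(\tau)-1)}$.

This is rejection sampling from a Doob transform, and a soft form of rollout improvement [19]. Because of step 2, a trial needs a rollout with probability at most $\lambda$.

For an explicit model, the lookahead has two more parameters, an integer $j\ge1$ and a probability $p$. With probability $p$, it computes for each $o$ the average $\widehat W(u,o)$ of $e^{\lambda f}$ over $j$ rollouts from $(u,o)$. It then returns the vector proportional to $Q(o\mid u)\widehat W(u,o)$. Otherwise it returns $Q(\cdot\mid u)$.

### 3.3 Removable Loss

For a class $\mathcal M$ of models, let $\ell^\star(c)$ be the infimum of $\ell$ over its members of cost $c$. For $Q\in\mathcal M$ with cost $c$ and finite loss, the *removable loss* at overhead $k>0$ is

$$
\Delta_k=\ell(Q)-\ell^\star\big((1+k)c\big).
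$$

No model has lower loss than $P$, so $0\le\Delta_k\le\mathrm{KL}(P^\pi\Vert Q^\pi)$.

A *mixture* of two samplers tosses a private coin at each turn to decide which one to call. Its cost and its loss are at most the corresponding weighted averages. Hence $\ell^\star$ is convex when $\mathcal M$ is closed under mixtures. We then define the *slope* $S(c)=-c\,(\ell^\star)'_+(c)$, using the right derivative. Convexity gives

$$
\ell^\star(c)-\ell^\star\big((1+k)c\big)\le kS(c),
\qquad
S(c)\le2\big(\ell^\star(c/2)-\ell^\star(c)\big)\quad\text{for }c\ge2. \tag{1}
$$

### 3.4 Discussion

The curve $\ell^\star$ describes the best use of inference compute, including lookahead. A plateau observed for one fixed architecture need not be a plateau of $\ell^\star$. The loss is a total over the episode, so the bounds are most informative when feedback is short. It is also measured on the real episodes of one agent, and Section 4.4 explains how to pass to other agents. We do not bound the real data needed to train a nearly optimal model.

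## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Setup

**Assumption 1 (Closure).** The class $\mathcal M$ contains the lookaheads of each of its members.

For example, $\mathcal M$ may be generated from a family of trained networks by lookaheads and mixtures. It need not contain any accurate model. Throughout, $Q\in\mathcal M$ has cost $c$ and finite loss.

### 4.2 The Cost of a Compute-Limited World Model

**Theorem 2 (Computational simulation lemma).** *Let $\mathcal M$ be a class of samplers satisfying Assumption 1. For every $k>0$ and every test $f$, with $v=\operatorname{Var}_{Q^\pi}f\le1/4$,*

$$
\operatorname{gap}(Q,f)\ \le\ 2\sqrt{v\,\Delta_k}+\max\Big\{1,\frac{6H}{k}\Big\}\Delta_k .
$$

At $k=6H$, this is the horizon-free, variance-sensitive simulation bound with the KL divergence replaced by the removable loss. There is no dependence on the observation alphabet. Small overheads give the slope form.

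**Corollary 3 (Slope bound).** *Suppose in addition that $\mathcal M$ is closed under mixtures, and let $\zeta=\ell(Q)-\ell^\star(c)$. Then every test satisfies*

$$
\operatorname{gap}(Q,f)\ \le\ 6H\,S(c)+2\sqrt{v\zeta}+\zeta .
$$

*In particular, if $\zeta=0$ and $c\ge2$, the gap is at most $12H\big(\ell^\star(c/2)-\ell^\star(c)\big)$.*

The term $\zeta$ collects estimation and optimization error. Suppose that $\ell^\star(c)=\ell_\infty+\Theta(c^{-\alpha})$ over a range of budgets. Inside that range, optimal models have gap $O(Hc^{-\alpha})$, whatever the value of $\ell_\infty$. Pinsker's inequality gives $O(c^{-\alpha/2})$, and only if $\ell_\infty$ is the loss of the real environment itself.

Models that are not optimal can be repaired.

**Corollary 4 (Repair).** *Let $\mathcal M$ be a class of samplers satisfying Assumption 1, and let $D=\ell(Q)-\inf_{\mathcal M}\ell\le\mathrm{KL}(P^\pi\Vert Q^\pi)$. For every $\varepsilon\in(0,1]$, some iterated lookahead of $Q$ has cost $c\,e^{8HD/\varepsilon}$ and gap at most $\varepsilon$ on all tests simultaneously. In particular, cost $3c$ suffices for gap $8HD$.*

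### 4.3 The Effect of Private Randomness, and Sharpness

**Theorem 5 (Explicit models).** *Let $\mathcal M$ be a class of explicit models satisfying Assumption 1. For every $k>0$ and every test $f$,*

$$
\operatorname{gap}(Q,f)\ \le\ 2\sqrt{\Delta_k\,\max\Big\{1,\frac{3|\mathcal O|H^2}{k}\Big\}} .
$$

One construction shows that Theorems 2 and 5 are both tight. A *black-box competitor* is a program that can call $Q$, $\pi$ and $r$ on any inputs, paying $H$ for each call to $r$. Its own computation is free, and it may keep memory between turns. Its bound on expected cost per turn must hold for every history, memory state and score function.

**Theorem 6 (Lower bound).** *For all integers $H,K\ge1$ and every $\varepsilon\in(0,1]$, there are an action alphabet, an agent $\pi$ and a model $Q$ of cost $1$ with binary observations for which the following holds. For every family of at most $K$ black-box competitors, there are an environment and a score with*

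$$
\operatorname{gap}(Q,r)\ge\varepsilon/32,
$$

*such that every member $Q'$ of cost $c'\ge1$ satisfies*

$$
\ell(Q)-\ell(Q')\le
\begin{cases}
\min\{\varepsilon^2,\ 2\varepsilon c'/H\}&\text{if }Q'\text{ is a sampler},\\[2pt]
\min\{\varepsilon^2,\ 2\varepsilon^2c'/H^2\}&\text{if }Q'\text{ is explicit}.
\end{cases}
$$

The family may consist of all programs up to any given length. It therefore covers weights of any prescribed size, trained on unlimited real data. It can also contain the lookaheads needed for the upper bounds, since rounding their parameters changes only constants.

Given $\Delta>0$ and $k\ge1$, take $\varepsilon=\min\{1,\max(\sqrt\Delta,H\Delta/(4k))\}$ for samplers. For explicit models, take $\varepsilon=\min\{1,\max(\sqrt\Delta,\frac H2\sqrt{\Delta/k})\}$. In each case $\Delta_k\le\Delta$. The worst-case gap is therefore as follows, up to constants and capped at $1$.

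| Kind of model | Worst-case gap given $\Delta_k\le\Delta$ | Overhead for a horizon-free bound |
|---|---|---|
| Sampler | $\sqrt\Delta+H\Delta/k$ | $k\asymp H$ |
| Explicit, binary observations | $\sqrt\Delta+H\sqrt{\Delta/k}$ | $k\asymp H^2$ |

**Remark 7.** Removable loss can be negligible when total error is large. Appendix A.4 also gives a deterministic environment in which $Q$ is wrong on half of all turns, $\mathrm{KL}(P^\pi\Vert Q^\pi)=H\log2$, and the total variation distance is $1-2^{-H}$. Yet the loss that any of the $K$ competitors can remove is arbitrarily small.

### 4.4 Consequences for Training

Call $Q$ *$(a,b)$-faithful under $\pi$* if every test has gap at most $a\sqrt v+b$. Theorem 2 provides $a=2\sqrt{\Delta_k}$ and $b=\max\{1,6H/k\}\Delta_k$. Corollary 3 provides $a=2\sqrt\zeta$ and $b=6HS(c)+\zeta$.

**Theorem 8 (RL in a world model).**

*(a) Frozen model. Let $Q$ be $(a,b)$-faithful under an agent $\pi_0$ with full support, and let $C\ge1$. For each $\pi$ in a class $\Pi$, put*

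$$
\rho_\pi(\tau)=\prod_h\frac{\pi(a_h\mid\tau_{h-1})}{\pi_0(a_h\mid\tau_{h-1})},
$$

*and suppose that $r\min(\rho_\pi,C)/C$ is a test. If $\hat\pi$ maximizes the simulated objective $\mathbb E_{Q^\pi}[r\min(1,C/\rho_\pi)]$ over $\Pi$, then every $\pi^\star\in\Pi$ satisfies*

$$
J(\pi^\star)-J(\hat\pi)\le2a\sqrt C+2bC+P^{\pi^\star}(\rho_{\pi^\star}>C).
$$

*(b) Refreshed models. As in [1], suppose that $J(\theta)$ is $L$-smooth, that $\|\nabla J\|^2\ge2\mu(J^\star-J)$ with $J^\star=\sup_\theta J(\theta)$, and that $s_\theta(\tau)=\nabla_\theta\sum_h\log\pi_\theta(a_h\mid\tau_{h-1})$ has norm at most $M$. Run GRPO with mean-centered advantages, group size $n\ge2$ and step size $\gamma\le1/\mu$. Suppose that step $t$ uses a model that is $(a,b)$-faithful under $\pi_{\theta_t}$ for the tests $\frac12+r\langle e,s_{\theta_t}\rangle/(2M)$, $\|e\|=1$. Then*

$$
J^\star-\mathbb EJ(\theta_T)\le\Big(1-\frac{\gamma\mu}2\Big)^T\big(J^\star-J(\theta_0)\big)+\frac{M^2(a+2b)^2}{2\mu}+\frac{L\gamma M^2}{\mu}.
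$$

For loss-optimal samplers with slope at most $S$, the middle term is $72M^2H^2S^2/\mu$. It takes the place of the floor $O(M^2B^2/\mu)$ in [1], where $B$ is the largest reward bias. It needs no assumption on the size or shape of that bias, and it accounts for simulated feedback at every turn.

## 5 Conclusion

In a class closed under lookahead, the sim-to-real gap of a world model on cheap statistics is controlled by the loss that more compute would remove. We determined this relation up to constants for samplers and for explicit binary models, at every overhead $k\ge1$. It gives conditions under which a model that cannot predict individual experiments still supplies nearly correct values and policy gradients.

## References

[1] X. Yang et al. Scaling automatic research agents via world models. arXiv:2608.12564, 2026.

[2] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

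[3] S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.

[4] D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[5] Z. Wang, D. Zhou, J. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.

[6] Y. Lee, Z. Yang, F. Liu and H. Liu. Predict the reward, not the world: World reward models for ML agents. arXiv:2610.38439, 2026.

[7] S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

[8] A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.

[9] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

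[10] C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Outcome indistinguishability. STOC, 2021.

[11] J. Błasiok, P. Gopalan, L. Hu, A. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[12] C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994, 2025.

[13] D. Alvarez-Melis, V. Garg and A. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.

[14] X. Cao and S. Vempala. Provable long-range benefits of next-token prediction. Preprint, 2025.

[15] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.

[16] R. Agrawal, Y.-H. Chen, T. Horel and S. Vadhan. Unifying computational entropies via Kullback–Leibler divergence. CRYPTO, 2019.

[17] K.-M. Chung, E. Lui and R. Pass. From weak to strong zero-knowledge and applications. TCC, 2015.

[18] Y.-H. Chen, K.-M. Chung and J.-J. Liao. On the complexity of simulating auxiliary input. EUROCRYPT, 2018.

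[19] G. Tesauro and G. Galperin. On-line policy improvement using Monte-Carlo search. NIPS, 1996.

[20] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. RANDOM, 2010.

[21] L. Bottou et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.

[22] A. Ajalloeian and S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

## Appendix A: Proofs

In A.1–A.3 we replace $f$ by $1-f$ if necessary, so that $g:=\mathbb E_{P^\pi}f-\mathbb E_{Q^\pi}f\ge0$.

### A.1 Warm-up: one lookahead

**Proposition 9.** *For a sampler $Q$ of cost $c$ and $\lambda\in(0,1]$, the lookahead $Q^{\lambda f}$ has cost $(1+6H\lambda)c$, and*

$$
\ell(Q)-\ell(Q^{\lambda f})\ge\lambda g-\lambda^2v .
$$

*Proof.* For any history $x$, let $W(x)\in[1,e^\lambda]$ be the mean of $e^{\lambda f}$ when the episode is completed from $x$ using $\pi$ and $Q$.

*Step 1, the law.* A trial that draws $o$ accepts with probability $e^{-\lambda}W(u,o)$. Also $\sum_oQ(o\mid u)W(u,o)=W(u)$. Hence

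$$
Q^{\lambda f}(o\mid u)=Q(o\mid u)\,W(u,o)/W(u).
$$

*Step 2, the cost.* The expected number of trials is at most $e^\lambda$. A trial makes one call to $Q$, and with probability $1-e^{-\lambda}$ it also makes a rollout and evaluates $f$. Since $c\ge1$ and $e^\lambda-1\le2\lambda$, the expected cost is at most

$$
e^\lambda c+(e^\lambda-1)\big[(H-1)(c+1)+H\big]\le c+3Hc(e^\lambda-1)\le(1+6H\lambda)c .
$$

*Step 3, the loss.* By Step 1, the improvement equals $\mathbb E_{P^\pi}\sum_h\log\big(W(\tau_h)/W(u_h)\big)$. The agent is the same in both environments, so $\mathbb E_{P^\pi}[W(u_h)\mid\tau_{h-1}]=W(\tau_{h-1})$. Jensen's inequality gives $\mathbb E_{P^\pi}\log W(u_h)\le\mathbb E_{P^\pi}\log W(\tau_{h-1})$. The resulting sum telescopes:

$$
\mathbb E_{P^\pi}\sum_h\log\frac{W(\tau_h)}{W(u_h)}\ \ge\ \lambda\,\mathbb E_{P^\pi}f-\log\mathbb E_{Q^\pi}e^{\lambda f}\ \ge\ \lambda g-\lambda^2v. \tag{2}
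$$

The last step applies $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\lambda(f-\mathbb E_{Q^\pi}f)$. ∎

### A.2 Proofs of Theorem 2 and its corollaries

For $x,v\ge0$, choosing $\lambda=\min\{\lambda_0,\sqrt{x/v}\}$, or taking a limit in the degenerate cases, gives

$$
\inf_{0<\lambda\le\lambda_0}\big(x/\lambda+\lambda v\big)\le2\sqrt{xv}+x/\lambda_0. \tag{3}
$$

*Theorem 2.* Let $\lambda\le\lambda_0=\min\{1,k/(6H)\}$. The lookahead belongs to $\mathcal M$ and has cost $(1+k)c$. Thus $\lambda g-\lambda^2v\le\Delta_k$, and (3) gives the claim. ∎

*Corollary 3.* By Proposition 9 and (1), $\lambda g-\lambda^2v\le\zeta+6H\lambda S(c)$ for all $\lambda\le1$. Divide by $\lambda$ and apply (3) with $\lambda_0=1$. The last assertion follows from the second inequality in (1). ∎

*Corollary 4.* While some test has gap greater than $\varepsilon$, replace the current model by its lookahead for that test with $\lambda=\varepsilon$. Each replacement lowers the loss by at least $3\varepsilon^2/4$, so there are at most $4D/(3\varepsilon^2)$ replacements. Each multiplies the cost by at most $e^{6H\varepsilon}$, for a total factor of $e^{8HD/\varepsilon}$.

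For the last assertion, take $\varepsilon=8HD$. The case $8HD>1$ is trivial, and the case $D=0$ follows from Theorem 2. ∎

### A.3 Proof of Theorem 5

Consider the explicit lookahead with $j\le H$. A rollout and its test cost at most $3Hc$, so the lookahead has cost $(1+3|\mathcal O|Hpj)c$.

The estimate $\widehat W(u,o)$ is at least $1$, has mean $W(u,o)$, and has variance at most $\lambda^2/j$. The second derivative of $\log$ is at least $-1$ on $[1,\infty)$, so

$$
\mathbb E\log\widehat W(u,o)\ge\log W(u,o)-\lambda^2/(2j).
$$

Jensen's inequality, applied over the rollouts and any randomness of $Q$, shows that the expected logarithm of the normalizer is at most $\log W(u)$. Sum over turns and use (2) with $v\le1/4$. The loss improves by at least

$$
p\Big(\lambda g-\frac{\lambda^2}4-\frac{H\lambda^2}{2j}\Big)\ge p\Big(\lambda g-\frac{H\lambda^2}{j}\Big).
$$

For $g>0$, the choice $\lambda=gj/(2H)$ makes the right side $pj\,g^2/(4H)$.

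Now put $x=\min\{H,k/(3|\mathcal O|H)\}$, $j=\lceil x\rceil$ and $p=x/j$. The cost is at most $(1+k)c$, so $xg^2/(4H)\le\Delta_k$. ∎

### A.4 Proof of Theorem 6

The agent chooses every action uniformly from $\{1,\dots,A\}$, and its first action is the task. The model $Q$ returns a uniform sign. We draw the rest of the instance from independent *labels*:

- a uniform sign $z(u)$ for each history $u$ that ends in an action;
- a standard normal $\xi(\tau)$ for each complete transcript $\tau$.

With $\eta=\varepsilon/\sqrt H$, set

$$
P(o\mid u)=\frac{1+\eta\,o\,z(u)}2,\qquad
y(\tau)=\frac1{\sqrt H}\sum_ho_hz(u_h)+\xi(\tau),\qquad
r(\tau)=\mathbf 1\{y(\tau)>0\}.
$$

For all labels, $\mathrm{KL}(P^\pi\Vert Q^\pi)\le H\eta^2=\varepsilon^2$. This bounds the improvement of every competitor and settles the case $c'>H^2$.

Now let $1\le c'\le H^2$. A competitor of cost $c'$ makes at most $q=c'/H$ calls to $r$ per turn in expectation. Its calls to $Q$ and $\pi$ supply only random coins. Below, $o(1)$ refers to $A\to\infty$ and is uniform over these competitors.

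*Step 1, the gap.* The signs $o_hz(u_h)$ are independent, with mean $\eta$ under $P^\pi$ and mean $0$ under $Q^\pi$. Let $X$ be $H^{-1/2}$ times a sum of $H$ independent signs of mean $t$, and let $X'$ omit one summand. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Put $F(t)=\mathbb E\Phi(X)$. Then

$$
F'(t)=\frac H2\int_{-1/\sqrt H}^{1/\sqrt H}\mathbb E\varphi(X'+x)\,dx .
$$

For $0\le t\le\eta$ we have $\mathbb E(X'+x)^2\le5$. Jensen's inequality gives $\mathbb E\varphi(X'+x)\ge e^{-5/2}/\sqrt{2\pi}>1/31$. Hence $F(\eta)-F(0)\ge\varepsilon/31$.

The signed gap is an average over $A$ tasks of independent bounded variables with mean $F(\eta)-F(0)$. It is therefore at least $\varepsilon/32$ with probability $1-o(1)$.

*Step 2, one run of a competitor.* We define a run and a statistic $Z\in[0,2^H]$ for each kind of competitor. In both cases, put $G=\mathbb E[Z\mid\text{labels}]$.

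For a sampler, run an episode between $\pi$ and $Q'$. Let $Z=\prod_h(1+\eta o_hz(u_h))$, which equals $P^\pi(\tau)/Q^\pi(\tau)$. By Jensen's inequality,

$$
\ell(Q)-\ell(Q')\le\log\sum_\tau\frac{P^\pi(\tau)\,Q'^\pi(\tau)}{Q^\pi(\tau)}=\log G. \tag{4}
$$

For an explicit model, run an episode between $\pi$ and $P$ and feed its prefixes to $Q'$. Write the prediction at turn $h$ as $(1+ob_h)/2$, and let $Z=\prod_h\sqrt{1+o_hb_h}$. Then

$$
\ell(Q)-\ell(Q')=2\,\mathbb E[\log Z\mid\text{labels}]\le2\log G. \tag{5}
$$

We claim that, conditionally on the task and on arbitrary labels for all other tasks,

$$
\mathbb EZ\le e^\beta+o(1),\qquad
\beta=\begin{cases}\varepsilon q&\text{for a sampler},\\ \varepsilon^2q/(2H)&\text{for an explicit model}.\end{cases} \tag{6}
$$

Expose the labels of the current task only when they are used. Call turn $h$ *stale* if a transcript scored at an earlier turn extends $u_h$. The first turn is never stale. Each later turn is stale with probability at most $Hq/A$, because its action is freshly uniform.

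Condition on the past at a turn that is not stale. Then $z(u_h)$ and all labels below $u_h$ are unexposed. Give the competitor every sign except $z(u_h)$, and every normal label outside the subtree of $u_h$. Also let its calls return $y$ in place of $r$.

After subtracting known terms, each new call inside the subtree returns $\pm z(u_h)/\sqrt H$, with a known sign, plus independent standard normal noise. By Lemma 10, the posterior mean $\bar z$ of $z(u_h)$ after this turn's calls satisfies

$$
\mathbb E|\bar z|\le q/\sqrt H,\qquad\mathbb E\bar z^2\le q/H .
$$

For a sampler, the conditional mean of the $h$-th factor of $Z$ is therefore at most $1+\eta\,\mathbb E|\bar z|\le1+\varepsilon q/H$.

For an explicit model, $o_h$ has posterior mean $\eta\bar z$. By Cauchy–Schwarz,

$$
\sum_{o=\pm1}\frac{1+o\eta\bar z}2\sqrt{1+ob_h}\le\sqrt{1+\eta^2\bar z^2}.
$$

The conditional mean of the $h$-th factor is thus at most $1+\varepsilon^2q/(2H^2)$.

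Multiplying over turns proves (6), since stale turns contribute $o(1)$.

*Step 3, all competitors at once.* We bound a high moment of $G$, in the manner of [20]. For a fixed integer $m$, $\mathbb EG^m$ is the mean of the product of the statistics of $m$ runs that share their labels and are otherwise independent.

Compare this with a decoupled experiment. Draw tasks $x_1,\dots,x_m$, one common labelling, and $m$ private labellings. Run $i$ uses its private labelling on task $x_i$ and the common labelling elsewhere.

When the tasks are distinct, overwriting every task $x_i$ with its private labelling produces a shared labelling with the correct law. The two experiments then coincide unless some run $i$ scores a transcript of a task $x_j$ with $j\ne i$. In the decoupled experiment, run $i$ is independent of $x_j$. The experiments therefore differ with probability at most $m^2(1+Hq)/A$.

Given the tasks and the common labelling, the decoupled runs are independent, and (6) applies to each of them. Hence $\mathbb EG^m\le e^{m\beta}+o(1)$, and Markov's inequality gives

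$$
\Pr(G>e^{2\beta})\le e^{-m\beta}+o(1).
$$

Always $\beta\ge\varepsilon^2/(2H^2)$. Choose $m$ with $Ke^{-m\varepsilon^2/(2H^2)}<1/2$, and then take $A$ large. With positive probability, the gap is at least $\varepsilon/32$ and $\log G\le2\beta$ for every competitor. Equations (4) and (5) now give the stated bounds. ∎

*Remark 7.* Take $\eta=1$ and let $r(\tau)=\mathbf 1\{o_H=1\}$. The environment is deterministic, with the stated KL divergence and total variation distance. Calls to $r$ reveal nothing about the labels, so $\bar z=0$. Then (6) holds for every $\beta>0$, and Step 3 bounds all improvements by $4\beta$.

### A.5 Proof of Theorem 8

Part (a) uses the pessimism of clipped importance weights [21]. Part (b) uses the standard recursion for biased gradients [22].

*(a)* Put $f_\pi=r\min(\rho_\pi,C)/C$. By a change of measure, the simulated objective equals $C\,\mathbb E_{Q^{\pi_0}}f_\pi$. In the real environment,

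$$
J(\pi)-P^\pi(\rho_\pi>C)\le C\,\mathbb E_{P^{\pi_0}}f_\pi\le J(\pi).
$$

Moreover, $\operatorname{Var}_{Q^{\pi_0}}f_\pi\le\mathbb E_{Q^{\pi_0}}f_\pi\le1/C$. The real and simulated clipped objectives therefore differ by at most $a\sqrt C+bC$. Apply this to $\hat\pi$ and $\pi^\star$, and use the optimality of $\hat\pi$.

*(b)* Let $\hat J$ be the value in the current model, with that model held fixed. Then $\nabla J$ and $\nabla\hat J$ are the real and simulated means of $rs_{\theta_t}$. Faithfulness with $v\le1/4$ gives $\|\nabla J-\nabla\hat J\|\le M(a+2b)$.

The GRPO estimate is $\frac1n\sum_i(r_i-\bar r)s_i$, for episodes that are independent given the task. Its norm is at most $M$. Since each $s_i$ has conditional mean zero, the mean of the estimate is $\kappa\nabla\hat J$, where $\kappa=1-1/n\ge1/2$.

Smoothness and the inequality $2\langle x,y\rangle\ge\|x\|^2-\|x-y\|^2$ give

$$
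\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\frac{\gamma\kappa}2\|\nabla J(\theta_t)\|^2-\frac{\gamma\kappa}2M^2(a+2b)^2-\frac{L\gamma^2M^2}2 .
$$

By gradient domination, the expected optimality gap contracts by the factor $1-\gamma\kappa\mu$, up to the last two terms. Summing the geometric series proves the claim. ∎

### A.6 Auxiliary lemma

Step 2 of A.4 needs an information bound that stays linear in the expected number of calls when that number is below one.

**Lemma 10.** *Let $z$ be a uniform sign. A randomized procedure adaptively takes a bounded number $N$ of independent observations with law $\mathcal N(z/\sqrt H,1)$. Let $\bar z$ be the posterior mean of $z$ given its coins and observations. Then*

$$
\mathbb E\bar z^2\le\mathbb EN/H,\qquad\mathbb E|\bar z|\le\mathbb EN/\sqrt H .
$$

*Proof.* Condition on the coins, and let $\nu$ be the conditional mean of $N$. Compare the observations with those of the same procedure run on $\mathcal N(0,1)$ data. By the chain rule, the KL divergence averaged over $z$ is $\nu/(2H)$. This bounds the mutual information between $z$ and the observations.

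By Pinsker's inequality, the mutual information is at least $\mathbb E[\bar z^2\mid\text{coins}]/2$. Thus $\mathbb E[\bar z^2\mid\text{coins}]\le\nu/H$.

The coins determine whether a first observation is taken, so either $\nu=0$ or $\nu\ge1$. In both cases $\mathbb E[|\bar z|\mid\text{coins}]\le\sqrt{\nu/H}\le\nu/\sqrt H$. Averaging over the coins proves both bounds. ∎
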